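# Longer loci do not rescue partitioned likelihood: species trees that mislead at every locus length

Claude

*Autonomous unpublished manuscript*

## Abstract

Species trees are often estimated from genomic data by fully partitioned maximum likelihood, in which all loci share a topology and each locus has its own numerical parameters. Roch, Nute and Warnow proved that, for each fixed locus length, some species tree misleads this method. Their tree changes with the length, so the method could still have been consistent on every species tree once the loci are long enough. We show that it is not. There is a single four-taxon species tree on which fully partitioned maximum likelihood converges to the same wrong topology whether the loci are short, long, growing with their number, or of unequal lengths. This holds for the two-state symmetric, Jukes–Cantor and general time-reversible models, also when a rate matrix is fitted to each locus within a compact family. Under a strict molecular clock and the two-state model, a single five-taxon species tree is rejected at every locus length. In both cases the number of taxa is the smallest possible.

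## Introduction

Incomplete lineage sorting causes the genealogies of different loci to disagree with one another and with the species tree [6]. The standard model of this process is the multispecies coalescent (MSC). One way to accommodate differences between loci is to run a *fully partitioned* maximum likelihood (ML) analysis. A single topology is sought, while branch lengths and substitution parameters are fitted separately to each locus.

Statistical consistency has two meanings for such a method. In the weaker one, the number of loci and their lengths both tend to infinity. In the stronger one, the lengths stay bounded. Warnow [13] discusses this distinction.

For *unpartitioned* ML, Roch and Steel [11] proved inconsistency in both senses on six taxa, following simulations of Kubatko and Degnan [5]. Their proof reduces likelihood to parsimony at low mutation rates. For *fully partitioned* ML, Roch, Nute and Warnow [10] ruled out the stronger form of consistency. They showed, under the Cavender–Farris–Neyman (CFN) model, that for every length $L$ there is a species tree on which the method is positively misleading. That tree depends on $L$ and violates the molecular clock. To our knowledge, the weaker form of consistency has remained undecided.

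We settle this question by reversing the quantifiers in the theorem of [10]. Our results are as follows.

- One four-taxon species tree misleads fully partitioned ML at all locus lengths, and always toward the same topology.
- Under a molecular clock, one five-taxon species tree is rejected at all locus lengths. No clock tree on four taxa has this property.
- The failure occurs on an open set of parameters for every unrooted topology with at least four leaves.

Neither earlier mechanism suffices for these results. The argument of [10] uses no gene tree discordance, and without discordance long loci restore consistency. The reduction of [11] needs parsimony to fail in the infinite-sites limit. In that limit, parsimony is consistent on four and five unrooted taxa [7, 9].

We combine two effects. On short loci, long-branch attraction [2] decides the outcome. On long loci, gene trees with different topologies contribute likelihood ratios of different sizes, even when they are equally frequent. We construct trees on which both effects favor the same wrong topology, and we control all intermediate lengths.

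Several ingredients are borrowed. The expansion over rare site patterns and the likelihood bounds from edge-disjoint paths follow [10] and Tuffley and Steel [12]. The device of perturbing an unresolved species tree is used in [11]. Our five-taxon tree has the shape with which Hendy and Penny [3] showed that parsimony can fail under a clock.

## Partitioned likelihood under the MSC

A species tree is a rooted binary tree with branch lengths $\Gamma_e>0$, in expected substitutions per site, and population parameters $\theta_e>0$. One lineage is sampled from each species. Going back in time, each pair of lineages in branch $e$ merges at rate $2/\theta_e$. The branch above the root is infinite. The tree satisfies the *molecular clock* if all leaves are equally far from the root.

Fix a compact set $\mathcal Q$ of time-reversible rate matrices on a finite alphabet with at least two letters. Each $Q\in\mathcal Q$ has positive off-diagonal entries and is scaled so that $\sum_{x\ne y}\pi_xQ_{xy}=1$, where $\pi$ is its stationary distribution. The CFN and Jukes–Cantor models correspond to one-element sets. The general time-reversible model, with parameters bounded away from zero and infinity, is another example.

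The loci $j=1,\dots,m$ are independent. Locus $j$ has a gene tree drawn from the MSC. Its alignment $X_j$ consists of $L_j\ge1$ sites, which evolve independently on that tree, at stationarity, under a fixed true matrix $Q\in\mathcal Q$.

For an unrooted binary topology $T$, let $\Phi_T(X)$ be the log-likelihood of $X$ maximized over matrices in $\mathcal Q$ and edge lengths in $[0,\infty]$. The maximum exists by compactness, and it equals the supremum over positive finite lengths. A *partitioned ML topology* is a maximizer of $\sum_j\Phi_T(X_j)$.

To allow unequal lengths, define the effective number of loci
$$m_{\rm eff}=\frac{(L_1+\dots+L_m)^2}{L_1^2+\dots+L_m^2}.$$
It equals $m$ when the lengths are equal. It tends to infinity exactly when the fraction of sites in the longest locus tends to zero.

**Inconsistency at every locus length.** Our main result is the following.

**Theorem 1 (One tree for all lengths).** *For every $\mathcal Q$ and $Q\in\mathcal Q$, there are a species tree with topology $(((a,b),c),d)$ and the same $\theta_e$ on all branches, and a constant $\gamma>0$, with the following property. For all $m$ and all $L_1,\dots,L_m$,*
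$$\mathbf P\big[\,ac|bd\text{ is the unique partitioned ML topology}\,\big]\ge1-2e^{-\gamma m_{\rm eff}}.$$

Theorem 1 of [10] follows by taking the CFN model and $L_j=L$. Here neither the tree nor $\gamma$ depends on the lengths, which may grow with $m$ at any rate.

**Inconsistency under a molecular clock.** One more taxon allows us to impose a clock.

**Theorem 2 (Five taxa with a clock).** *Under the CFN model, there are a clock species tree with topology $(((a,b),(c,d)),o)$ and the same $\theta_e$ on all branches, and a constant $\gamma>0$, such that for all $m$ and all $L_1,\dots,L_m$,*
$$\mathbf P\big[\,\text{the true unrooted topology is a partitioned ML topology}\,\big]\le e^{-\gamma m_{\rm eff}}.\tag{1}$$

**Theorem 3 (Five taxa are needed).** *For every $\mathcal Q$, every $Q\in\mathcal Q$ and every four-taxon clock species tree, there is $L_0$ with the following property. If all $L_j\ge L_0$, then the true unrooted topology is the unique partitioned ML topology with probability tending to one as $m_{\rm eff}\to\infty$.*

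**Larger trees.** The failure is not tied to a particular shape or to exact parameter values.

**Corollary 1 (Every topology).** *Fix $\mathcal Q$ and $Q\in\mathcal Q$. Every unrooted binary topology on $n\ge4$ taxa has a rooting and a nonempty open set of parameters $(\Gamma,\theta)$ on which (1) holds, for some $\gamma>0$ and all $m,L_1,\dots,L_m$. For $n\ge5$ and the CFN model, this set can be chosen to contain a clock tree.*

## Theoretical framework

**Setting for analysis.** Both constructions have one distant leaf $o$, at distance about $\rho$ from the others. The remaining leaves form the *core*, whose diameter is of order $\delta\ll\rho$. We set $\theta_e=2\delta$ on every branch, so that one coalescent unit has length $\delta$. For now we allow branches of length zero. They are removed at the end of the Appendix.

- *Four-taxon setting.* Here $o=b$ and the core is $\{a,c,d\}$. Species $a,b,c$ descend from a single node, with pendant lengths $4\delta,\rho,4\delta$. The branch from this node to the root has length $4\delta$. The branch from the root to $d$ has length $\delta/4$. Let $T^0=ab|cd$ and $T^*=ac|bd$.
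- *Five-taxon setting.* The model is CFN and the core is $\{a,b,c,d\}$. These four species descend from a single node, with pendant lengths zero. This node and $o$ are each joined to the root by a branch of length $\rho/2$. Let $T^0$ and $T^*$ be the unrooted forms of $(((a,b),(c,d)),o)$ and $((((a,b),c),d),o)$.

For a single locus $X=(\chi_1,\dots,\chi_L)$, put
$$\Delta=\Phi_{T^*}(X)-\Phi_{T^0}(X),\qquad s=L\delta .$$

**Basic claim.** Theorems 1 and 2 rest on the following statement.

**Claim 1 (Uniform likelihood gap).** *In each setting there are $\rho,\delta>0$ such that $\inf_{L\ge1}\mathbf E[\Delta]/L>0$.*

Throughout, $C$ and $c_0$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ do not depend on $\rho,\delta,L$. A subscript $\rho$ allows dependence on $\rho$.

**Analysis of short loci.** Call a site *variable* if it is not constant on the core, and let $K$ be the number of variable sites. For fixed $L$, the sign of $\mathbf E[\Delta]$ is decided by the alignments with $K=1$.

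**Lemma 1 (Fixed length).** *In each setting, for fixed $\rho>0$ and $L\ge1$, we have $\mathbf E[\Delta]>0$ for all sufficiently small $\delta$.*

**Analysis of long loci.** Let $A$ range over the nonempty proper subsets of the core. Let $N_A$ count the sites that show exactly two states and at which $A$ is the set of leaves differing from $o$. Write $N=(N_A)$.

Let $\ell_A$ be the length, in coalescent units, of the gene tree edge separating $A$ from all other leaves, or zero if there is no such edge. In the five-taxon setting, we define $\ell=(\ell_A)$ by running the coalescent of the four core lineages to completion. This agrees with the gene tree unless that coalescent passes the root. In both settings the law of $\ell$ is free of $\rho$ and $\delta$.

Each topology explains a variable site by substitutions on certain edges. We record the resulting totals by two lists of linear forms, $M^*$ and $M^0$, in a vector $v=(v_A)$. In the four-taxon setting,
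$$M^*(v)=(v_a+v_{cd},\ v_d,\ v_{ac}),\qquad M^0(v)=(v_d+v_{ac},\ v_a,\ v_{cd}).$$

In the five-taxon setting, call the pendant edge of the distant leaf $o$. Name each of the six other edges, the *core edges*, by the set of leaves it separates from $o$. Changes on the edge set $F^0_A$ of $T^0$, or $F^*_A$ of $T^*$, produce the pattern $A$:

| $A$ | $F^0_A$ | $F^*_A$ |
|---|---|---|
| a single leaf $i$ | $i$ | $i$ |
| the core without $i$, for $i\in\{a,b,c\}$ | $i,\ o$ | $i,\ o$ |
| $abc$ | $d,\ o$ | $abc$ |
| $ab$ | $ab$ | $ab$ |
| $cd$ | $cd$ | $ab,\ o$ |
| $ad$ | $a,\ d$ | $a,\ d$ |
| $bd$ | $b,\ d$ | $b,\ d$ |
| $ac$ | $a,\ c$ | $b,\ abc$ |
| $bc$ | $b,\ c$ | $a,\ abc$ |

For each core edge $e$ of $T^0$, let $M^0_e(v)=\sum_{A:\,e\in F^0_A}v_A$. Define $M^*_e$ in the same way.

In both settings the two lists have equally many entries, and $\sum_eM^*_e=\sum_eM^0_e$. With $\varphi(u)=u\log u$ and $\varphi(0)=0$, define
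$$\Xi(v)=\sum_e\varphi(M_e^*(v))-\sum_e\varphi(M^0_e(v)).$$
This function is continuous and homogeneous of degree one.

Let $P=e^{\rho Q}$. Let $\mu_\rho$ be the site law in the limit $\delta\to0$: the core has a common state $x$, and $o$ has state $z$, with probability $\pi_xP(x,z)$. An alignment is *$\eta$-typical* if its empirical site distribution is within $\eta$ of $\mu_\rho$ in total variation. Such an alignment has $K\le\eta L$.

**Lemma 2 (Likelihood gap on typical alignments).** *In each setting, for every sufficiently small $\rho$, there are $\eta>0$ and a function $\psi$ of one site, vanishing on non-variable sites, with the following properties. Neither $\eta$ nor $\psi$ depends on $\delta$ or $L$.*

*(a) Every $\eta$-typical alignment satisfies*
$$\Delta\ge B:=\sum_{i=1}^L\psi(\chi_i)+\Xi(N)-C\sqrt\rho\,K\,\mathbf 1\{K\ge2\}.$$

*(b) For all sufficiently small $\delta$, we have $\mathbf E[\psi(\chi_1)]\ge c_0\,\delta\rho\log(1/\rho)$.*

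The function $\psi$ carries the long-branch attraction, and $\Xi$ carries the second effect. Given the gene tree, $N_A$ is approximately Poisson with mean $s\ell_A$. Accordingly, let $H(u)=\mathbf E[\varphi(\mathrm{Poisson}(u))]$ and
$$h(s)=\mathbf E\Big[\sum_eH(sM^*_e(\ell))-\sum_eH(sM^0_e(\ell))\Big].$$

**Lemma 3 (Positivity at every scale).** *In each setting, $h(s)\ge c_0\min(s,s^2)$ for all $s>0$.*

The Appendix proves these lemmas and then deduces Claim 1 and the theorems.

## Discussion

With bounded loci, a fully partitioned analysis fits each nuisance parameter from a bounded amount of data. This is the classical setting in which likelihood can be inconsistent [8]. Theorem 1 shows that the failure persists when every locus is long enough to reveal its gene tree.

The four-taxon tree shows how this happens. The gene tree edge to $d$ is longer on average than the edge to $a$, so on short loci the distant leaf $b$ is attracted to $d$. Among gene trees with topology $ac|bd$, however, a long internal edge tends to come with a short edge to $d$. Such gene trees give especially strong evidence for their own topology, and they prevail on long loci.

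This separates partitioned likelihood from summary methods. On four taxa, the most probable unrooted gene tree matches the species tree [1]. On the tree of Theorem 1, selecting the most frequent ML gene tree is therefore consistent once the loci are long enough. So the bound on locus length can be removed from the partitioned likelihood theorem of [10], but not from its four-taxon theorem on summary methods.

The constructions use very short internal branches, and we have not estimated the size of the region where the method fails. Theorem 2 is proved only for the CFN model, and it does not identify which wrong topology is returned. Rate variation across sites is not treated.

## Conclusion

Fully partitioned maximum likelihood is inconsistent under the MSC in both senses of the term. A single species tree can defeat it at every locus length. The smallest such tree has four taxa in general and, for the CFN model, five taxa under a molecular clock. We leave open whether a four-taxon clock tree can mislead the method at some fixed finite length.

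## Appendix A. Preliminary estimates

### Site probabilities

Write the length of the gene tree edge to $o$ as $\rho+\delta\ell_o$. In the five-taxon setting we take $\ell_o=2W-\tau$. Here $\tau$ is the height of the core coalescent, and the independent variable $W\sim\mathrm{Exp}(1)$ is the waiting time for two lineages above the root.

Put $Y=1+|\ell_o|+\sum_A\ell_A$. Its law is free of $\rho$ and $\delta$, and all its moments are finite. Whenever $\delta Y\le\rho/2$, the gene tree has exactly the edge lengths $\delta\ell_A$ and $\rho+\delta\ell_o$. We write $G$ for the gene tree together with these variables.

For $x\neq y$, let $(A,x,y,z)$ be the pattern with state $y$ on $A$, state $x$ on the rest $A^c$ of the core, and state $z$ at $o$. Separate the histories with zero, one, and at least two substitutions on the subtree spanned by the core. Using reversibility, this gives
$$\begin{aligned}
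\mathbf P[\text{core}\equiv x,\ o=z\mid G]&=\pi_xP(x,z)+O_\rho(\delta Y),\\
\mathbf P[(A,x,y,z)\mid G]&=\delta\,\pi_xQ_{xy}\big[\ell_AP(x,z)+\ell_{A^c}P(y,z)\big]+O_\rho(\delta^2Y^2),\\
\mathbf P[\text{at least three states on the core}\mid G]&=O_\rho(\delta^2Y^2).
\end{aligned}\tag{2}$$
These estimates are trivial when $\delta Y>\rho/2$, so they always hold. For small $\rho$, we also have $c_0\rho\le P(x,y)\le C\rho$ whenever $x\ne y$.

### The maximized likelihood

**Lemma 4 (Elementary properties).** *Fix the number of leaves.*

*(a) We have $-CL\le\Phi_T(X)\le0$. Deleting a leaf and its row does not decrease $\Phi_T$. If all rows in a pendant subtree are identical, collapsing that subtree to one leaf leaves $\Phi_T$ unchanged. In particular, $\Delta=0$ when $K=0$.*

*(b) If $X$ and $X'$ have length $L$ and differ at $k\ge1$ sites, then $|\Phi_T(X)-\Phi_T(X')|\le Ck\log(eL/k)$.*

*(c) Suppose a sequence of random gene trees can be coupled so that their conditional site laws converge in probability to that of a limiting gene tree. Then $\mathbf E[\Phi_T(X)]/L$ converges to its value for the limiting tree, uniformly in $L$.*

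*Proof.* (a) Infinite edge lengths give the lower bound. Deleting a row replaces a probability by a marginal probability. For identical rows, zero lengths inside the subtree give equality.

(b) Take optimal parameters for $X$, and add $u=k/L$ to each pendant edge. Entrywise, $e^{(\lambda+u)Q'}\ge e^{-Cu}e^{\lambda Q'}$ and $e^{(\lambda+u)Q'}\ge c_0u$ for all $Q'\in\mathcal Q$. So each pattern probability is multiplied by at least $e^{-Cu}$, and it is now at least $(c_0u)^n$, where $n$ is the number of leaves. Hence
$$\Phi_T(X')\ge\Phi_T(X)-CuL+nk\log(c_0u).$$
The reverse bound follows by exchanging $X$ and $X'$.

(c) Given the gene trees, couple the sites optimally. The expected fraction of differing sites tends to zero and does not depend on $L$. Apply (b) and Jensen's inequality to the concave function $u\log(e/u)$. ∎

**Lemma 5 (Location of the maximizer).** *For each small $\rho$, the following holds for all sufficiently small $\eta$. Let $X$ be $\eta$-typical, and take any maximizer defining $\Phi_T(X)$. Let $\hat Q$ be its matrix, $\beta$ the length of the edge to $o$, and $\sigma$ the sum of the other lengths. Then $\hat P=e^{\beta\hat Q}$ satisfies*
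$$\hat P(x,z)=(1+O(\rho))P(x,z)\ \text{ for all }x,z,\qquad\text{and}\qquad\sigma\le CK/L.$$

*Proof.* Consider alignments whose empirical distributions tend to $\mu_\rho$. Pass to a subsequence along which the maximizers converge, and let $\mu$ be the site law at the limit. Optimality gives $\sum\mu_\rho\log\mu\ge\sum\mu_\rho\log\mu'$ for every law $\mu'$ on $T$ with positive edge lengths. Letting $\mu'\to\mu_\rho$ and applying Gibbs' inequality yields $\mu=\mu_\rho$.

At the limit we therefore have $\sigma=0$, stationary distribution $\hat\pi=\pi$, and $e^{\beta\hat Q}=e^{\rho Q}$. The last matrix is invertible, so $\beta$ is finite. Both generators are self-adjoint in $L^2(\pi)$, so $\beta\hat Q=\rho Q$. The scaling convention gives $\beta=\rho$. Thus, as $\eta\to0$, all maximizers satisfy $(\hat Q,\beta,\sigma)\to(Q,\rho,0)$ uniformly. This proves the first assertion.

Now halve every edge except the edge to $o$. A non-variable pattern has probability
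$$\hat\pi_x\hat P(x,z)\big(1-|\hat Q_{xx}|\sigma+O_\rho(\sigma^2)\big).\tag{3}$$
For small $\eta$, its logarithm therefore increases by at least $c_0\sigma$. Each transition probability on a halved edge keeps at least a third of its value, so each variable site loses at most $C$. Optimality forces $c_0\sigma(L-K)\le CK$, which proves the second assertion. ∎

## Appendix B. Proofs of the main results

### Key lemmas: four taxa

The lineages of $a,b,c$ enter their ancestral population together, so $\ell_{ac}$ and $\ell_{cd}$ have the same law. In coalescent units, the expected gene tree distance from $c$ to $d$ is $4+4+\frac14+2$. From $c$ to $a$ it is $4+4+2$. The difference of these two distances is $(\ell_d+\ell_{ac})-(\ell_a+\ell_{cd})$. Hence
$$\mathbf E\ell_{ac}=\mathbf E\ell_{cd},\qquad\mathbf E\ell_d-\mathbf E\ell_a=\tfrac14.\tag{4}$$

*Proof of Lemma 1.* Alignments with $K=0$ contribute zero. By (2), alignments with $K\ge2$ or with three core states at a site have probability $O(\delta^2)$. In this proof the constants may depend on $\rho$ and $L$.

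Let $g(x,y,z)$ be the mean of $\Delta$ when one site is $(\{d\},x,y,z)$ and the others are independent with law $\mu_\rho$. Exchanging rows $a$ and $d$ changes the sign of $\Delta$. So the corresponding mean is $-g(x,y,z)$ for $(\{a\},x,y,z)$, and zero for $(\{c\},x,y,z)$. By (2) and (4),
$$\mathbf E[\Delta]=\frac{L\delta}4\sum_{x\ne y}\sum_z\pi_xQ_{xy}P(x,z)\,g(x,y,z)+O(\delta^2).$$

In every alignment contributing to $g$, rows $a$ and $c$ are identical. Lemma 4(a) then gives $\Delta\ge0$. It remains to find one such alignment with $\Delta>0$.

Take rows $b$ and $d$ identical as well. Then $\Phi_{T^*}$ is the maximized log-likelihood of the two rows $a,d$. Suppose some parameters on $T^0$ attained this value. At the variable site, conditionally on $a=x$ and $d=y$, we would then have $b=y$ and $c=x$ with probability one.

An edge of positive length permits every transition, so the edges to $b$ and $c$ must have length zero. The observed pattern then forces a change on each of the other three edges, so these have positive length. But then $b$ and $c$ can take any states, a contradiction. ∎

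*Proof of Lemma 2.* The case $K=0$ is trivial, so let $\kappa=K/L\in(0,\eta]$. Say that a site $(\{j\},x,y,z)$ has *type* $j$. Let $K'$ count these sites with $z\notin\{x,y\}$. Let $K''$ count the sites with three core states.

View a quartet tree as a tripod on $a,c,d$, with leg lengths $\lambda_a,\lambda_c,\lambda_d$, to which $b$ is attached. The attachment is on leg $i$, at a fraction $w$ of the way from the center. We have $i=a$ for $T^0$ and $i=d$ for $T^*$. If the legs have length $O(\kappa)$, a site of type $j$ has probability
$$\hat\pi_x\hat Q_{xy}\hat P(x,z)\,\big(\lambda_j+O_\rho(\kappa^2)\big)\times
\begin{cases}1-w+w\,\hat P(y,z)/\hat P(x,z),&j=i,\\1,&j\ne i.\end{cases}\tag{5}$$

Take a maximizer for $T^0$. By Lemma 5, its legs have length $O(\kappa)$. Build parameters on $T^*$ by keeping $\hat Q$ and $\beta$, adding $\rho\kappa$ to each leg, and attaching $b$ at any chosen point of leg $d$. For small $\eta$, the two log-likelihoods compare as follows.

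- The added length exceeds the errors in (5), so the factor $\lambda_j+O_\rho(\kappa^2)$ does not decrease.
- By (3), the non-variable sites lose at most $CL\rho\kappa=C\rho K$ in total.
- At a site with three core states, the core probability is multiplied by at least $e^{-C\rho\kappa}$. The conditional probability of the state at $b$ lies in $[c_0\rho,1]$ on either tree. Each such site loses at most $C_\rho$.

By Lemma 5, replacing $\hat P$ by $P$ in the last factor of (5) costs $O(\rho)$ per site. Therefore
$$\Delta\ge R_d-R_a-C\rho K-C_\rho K'',\qquad
R_i=\max_{0\le w\le1}\sum_{\text{sites of type }i}\log\Big(1-w+w\frac{P(y,z)}{P(x,z)}\Big).$$

Put $\xi_{xy}=P(y,y)/P(x,y)$, which is of order $1/\rho$. The argument of the logarithm lies

- in $[\xi_{xy}w,\ \xi_{xy}(w+C\rho)]$ if $z=y$;
- in $[1-w,\ 1-w+C\rho]$ if $z=x$;
- in $[c_0,C]$ otherwise.

The first two cases occur $N_{\{i\}^c}$ and $N_i$ times, respectively. We also have
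$$\max_w\,[k\log w+n\log(1-w)]=\varphi(k)+\varphi(n)-\varphi(k+n).$$
Adding $C\rho$ to both $w$ and $1-w$ raises this maximum by at most $(k+n)\log(1+2C\rho)$. Hence
$$R_i=\sum_{\text{type }i,\ z=y}\log\xi_{xy}+\varphi(N_{\{i\}^c})+\varphi(N_i)-\varphi(N_{\{i\}^c}+N_i)+O(\rho K+K').$$
The $\varphi$ terms in $R_d-R_a$ sum to $\Xi(N)$.

Let $\psi_0$ equal $\log\xi_{xy}$ on $(\{d\},x,y,y)$, equal $-\log\xi_{xy}$ on $(\{a\},x,y,y)$, and vanish elsewhere. Obtain $\psi$ from $\psi_0$ by subtracting $C\rho$ on all variable sites, a further $C$ on those counted by $K'$, and a further $C_\rho$ on those counted by $K''$. This proves (a). By (2) and (4),
$$\mathbf E[\psi(\chi_1)]\ge\frac\delta4\sum_{x\ne y}\pi_xQ_{xy}P(x,y)\log\xi_{xy}-C\delta\rho-C_\rho\delta^2 .$$
The sum is at least $c_0\rho\log(1/\rho)$, which proves (b). ∎

*Proof of Lemma 3.* We begin with a reduction that applies to both settings. For $z>0$, write $\zeta=1-e^{-z}$. Then
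$$\varphi(u)=\int_0^\infty(e^{-uz}-1+u\zeta)\,\frac{dz}{z^2},\qquad
H(u)=\int_0^\infty(e^{-u\zeta}-1+u\zeta)\,\frac{dz}{z^2}.\tag{6}$$
In the first identity, both sides vanish at $u=0$ and $u=1$ and have second derivative $1/u$. The second follows by taking expectations, since the first integrand is nonnegative for integer $u$.

The constant and linear terms cancel between the lists $M^*$ and $M^0$. Hence
$$h(s)=\int_0^\infty\Psi(s\zeta)\,\frac{dz}{z^2},\qquad
\Psi(\omega)=\mathbf E\Big[\sum_ee^{-\omega M_e^*(\ell)}-\sum_ee^{-\omega M^0_e(\ell)}\Big].\tag{7}$$
Restricting the integral to $z\le\min(1,1/s)$, where $z/2\le\zeta\le z$, shows that
$$\Psi\ge0\text{ on }[0,s]\ \text{ and }\ \Psi(\omega)\ge c_0\omega^2\text{ on }[0,1]
\quad\Longrightarrow\quad h(s)\ge\tfrac{c_0}{4}\min(s,s^2).\tag{8}$$

In the four-taxon setting, $\ell_{ac}$ and $\ell_{cd}$ have the same law, so
$$\Psi(\omega)=\mathbf E\big[(1-e^{-\omega\ell_{ac}})e^{-\omega\ell_d}\big]-\mathbf E\big[(1-e^{-\omega\ell_{cd}})e^{-\omega\ell_a}\big].\tag{9}$$
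Let $U\sim\mathrm{Exp}(3)$ be the waiting time for the first coalescence among $a,b,c$ in their ancestral branch. If $U>4$, all four lineages enter the root population, where they are exchangeable. Below the root, the edge to $d$ has accumulated length $1/4$ and the edge to $a$ has accumulated length $8$. So this event contributes a nonnegative amount to (9).

Now condition on $U=u\le4$, and put $v=4-u$. The first term of (9) vanishes unless the first pair to merge is $ac$. The second vanishes unless it is $ab$. Each pair has probability $1/3$. There are two cases for what happens next.

1. A second coalescence occurs after a time $t\le v$, with density $e^{-t}$. The internal edge has length $t$, and $\ell_d=\frac14+v-t+2W$ with $W\sim\mathrm{Exp}(1)$.
2. With probability $e^{-v}$, three lineages enter the root population. They form a tripod with exchangeable legs $E_1,E_2,E_3$. The internal edge has length $v+E_1$, and $\ell_d=\frac14+E_2$.

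If the first pair is $ab$, then $\ell_a=4+u$ in both cases.

The legs in case 2 are a random ordering of $(U',U',U'+2W)$, with independent $U'\sim\mathrm{Exp}(3)$ and $W\sim\mathrm{Exp}(1)$. Writing $Z=(3+\omega)(1+2\omega)$, we get
$$\mathbf Ee^{-\omega E_1}=\frac{3+4\omega}Z,\qquad\mathbf Ee^{-\omega(E_1+E_2)}=\frac1{1+2\omega}.$$
The conditional value of (9) is thus
$$\tfrac13e^{-4\omega}\big[e^{\omega(u-1/4)}I_d(v)-e^{-\omega u}I_a(v)\big],$$
where
$$\begin{aligned}
I_d(v)&=\int_0^v\frac{e^{\omega t}-1}{1+2\omega}\,e^{-t}dt+e^{-v}\Big(e^{\omega v}\frac{3+4\omega}Z-\frac1{1+2\omega}\Big)
=\frac\omega Z\Big[3+4\omega\int_0^ve^{(\omega-1)t}dt\Big],\\
I_a(v)&=\int_0^v(1-e^{-\omega t})e^{-t}dt+e^{-v}\Big(1-e^{-\omega v}\frac{3+4\omega}Z\Big)
=\frac\omega Z\Big[3+2\omega+2\omega\int_0^ve^{-(\omega+1)t}dt\Big].
\end{aligned}$$
The final forms can be checked by comparing values at $v=0$ and derivatives in $v$.

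Put $I=\omega(3+4\omega)/Z$. Then $I_a(v)\le I$. By the weighted arithmetic–geometric mean inequality,
$$I_d(v)\ge\frac\omega Z\big[(1-e^{-v})(3+4\omega)+3e^{-v}\big]\ge I\,\big(1+\tfrac43\omega\big)^{-e^{-v}}\ge I\exp\big(-\tfrac43\omega e^{-v}\big).$$
Using $e^y-1\ge y$ and averaging over $u$, we obtain
$$\Psi(\omega)\ge\tfrac13\,\mathbf P[U\le4]\,e^{-4\omega}\,I\,\omega\;\mathbf E\big[U-\tfrac14-\tfrac43e^{U-4}\ \big|\ U\le4\big].$$
We have $\mathbf E[U\mid U\le4]=\frac13-4/(e^{12}-1)$ and $\mathbf E[e^U\mid U\le4]\le\frac32$. So the last expectation is at least
$$\frac1{12}-\frac4{e^{12}-1}-2e^{-4}>0.04.$$
Thus (8) applies for every $s$. ∎

### Key lemmas: five taxa

Let $p=(1-e^{-2\rho})/2$. The core coalescent spends independent times $\tau_4,\tau_3,\tau_2$ with four, three and two lineages. These are exponential with rates $6,3,1$. Independently of the times, its 18 ranked histories are equally likely. This gives $\mathbf E\ell_d=\frac12$ and $\mathbf E\ell_{ab}=\mathbf E\ell_{cd}=\mathbf E\ell_{abc}=\frac16$.

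Identify a site, up to exchanging the two states, with the set of leaves differing from $o$. By (2),
$$\mathbf P[\chi_1=abc]-\mathbf P[\chi_1=cd]=\delta p/3+O_\rho(\delta^2).\tag{10}$$

Parametrize each edge by the odds $t_e\in[0,1]$ of a change along it. A site then has probability
$$\frac12\prod_e(1+t_e)^{-1}\sum_F\prod_{e\in F}t_e,\tag{11}$$
where $F$ runs over the edge sets whose changes produce it. Let $S$ count the sites at which $o$ differs from the whole core.

*Proof of Lemma 1.* Define
$$f(k)=\min_{0\le u\le1/2}\big[-k\log u-(L-k)\log(1-u)\big].$$
This is $L$ times the binary entropy of $\min(k/L,1/2)$. It is nondecreasing, and $f(1)>f(0)$. We show that
$$K=1\quad\Longrightarrow\quad\Delta\ge(N_{abc}-N_{cd})\big(f(S+1)-f(S)\big).\tag{12}$$

Let $A$ be the variable site. For an edge set $F$, put
$$V(F)=-L\log2-|F\setminus\{o\}|\,f(1)-f(S+\mathbf 1\{o\in F\}).$$
On $T^*$, give length zero to the core edges outside $F^*_A$, and keep only the indicated history for each site. Optimizing the remaining edges gives $\Phi_{T^*}\ge V(F_A^*)$. By the table, (12) will follow from $\Phi_{T^0}\le V(F^0_A)$.

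Let $D_{ij}$ indicate that leaves $i$ and $j$ differ at a site. Its mean is at most $1/2$, and families of such indicators supported on edge-disjoint subtrees are independent. The likelihood is at most $2^{-L}$ times the probability of the observed values of any family of indicators.

We need one fact about overlapping paths. Let $u_{kl}=\mathbf P[D_{ij}=k,\ D_{oj}=l]$. If $r_i,r_j,r_o\in[0,1]$ are the odds of a change along the three legs joining $i,j,o$, then
$$(u_{00},u_{10},u_{01},u_{11})\propto(1+r_ir_jr_o,\ r_i+r_jr_o,\ r_o+r_ir_j,\ r_j+r_ir_o).$$
It follows that $u_{10},u_{01}\le u_{00}$, and that
$$u_{00}u_{11}-u_{10}u_{01}\propto r_j(1-r_i^2)(1-r_o^2)\ge0.$$
So two independent indicators with odds $u_{10}/u_{00}$ and $u_{01}/u_{00}$ give at least as much probability to each of $00$, $10$ and $01$. A sequence with one $10$, with $S$ copies of $01$, and with $00$ elsewhere therefore has log-probability at most $-f(1)-f(S)$.

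There are now three cases.

- If $A$ is a single leaf, $ab$ or $cd$, apply this fact with core leaves $i\in A$ and $j\notin A$.
- If $A$ has one leaf in each cherry, apply it with $\{i,j\}=\{a,b\}$ and $i\in A$. The independent indicator $D_{cd}$ equals one exactly once, and contributes at most a further $-f(1)$.
- If $A$ is a triple, we may assume by the symmetry of $T^0$ that $A=abc$. The independent indicators $D_{cd}$ and $D_{ao}$ equal one at $1$ and $S+1$ sites, respectively.

In each case $\Phi_{T^0}\le V(F^0_A)$, which proves (12).

For fixed $\rho$ and $L$, alignments with $K\ge2$ have probability $O(\delta^2)$. So (2), (10) and (12) give
$$\liminf_{\delta\to0}\frac{\mathbf E[\Delta]}\delta\ge\frac{Lp}3\,\mathbf E[f(S'+1)-f(S')]>0,\qquad S'\sim\mathrm{Bin}(L-1,p).\qquad∎$$

*Proof of Lemma 2.* Take
$$\psi(\chi)=\big(\mathbf 1\{\chi=abc\}-\mathbf 1\{\chi=cd\}\big)\log\frac{1-p}p-C\rho\,\mathbf 1\{\chi\text{ is variable}\}.$$
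Part (b) follows from (10). Part (a) is trivial when $K=0$.

Suppose $K=1$. All entries of $M^*(N)$ and $M^0(N)$ are $0$ or $1$, so $\Xi(N)=0$. Typicality gives $1/L\le\eta$ and $|S/L-p|\le\eta$. For $\eta\le\rho^2$, the mean value theorem gives $f(S+1)-f(S)=\log\frac{1-p}p+O(\rho)$. Now (12) proves (a).

Suppose $K\ge2$, and put $\kappa=K/L$. Take a maximizer on $T^0$, and write $t=t_o$. By Lemma 5, $t=(1+O(\rho))\,p/(1-p)$, and $t_e\le C\kappa$ on the core edges. Up to the symmetries of $T^0$, the sum over $F$ in (11) is as follows.

| site | sum over $F$ |
|---|---|
| $\varnothing$ | $1+O(\kappa^2)$ |
| $abcd$ | $t+O(\kappa^2)$ |
| $a$ | $t_a+O(\kappa^2)$ |
| $bcd$ | $t\,t_a+O(\kappa^2)$ |
| $ab$ | $t_{ab}+t\,t_{cd}+O(\kappa^2)$ |
| $ac$ | $t_at_c+t\,t_bt_d+O(\kappa^3)$ |

Put $t'_o=t$, and put $t'_e=t_e+C\sqrt\rho\,\kappa$ on the core edges. For large $C$ and small $\eta$, the sum for each variable site $A$ is at most $\prod_{e\in F^0_A}t'_e$. The error terms for the non-variable sites add at most $O_\rho(L\kappa^2)\le\rho K$ to the log-likelihood. On each core edge, $-L\log(1+t_e)\le-Lt'_e+C\sqrt\rho K$.

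Let $S^0=S+\sum_{A:\,o\in F^0_A}N_A$, and define $S^*$ in the same way. Write $M_e^0=M^0_e(N)$ and $M^*_e=M^*_e(N)$. Since $M\log u-Lu\le M\log(M/L)-M$ for all $u>0$, we obtain
$$\Phi_{T^0}\le-L\log(2+2t)+S^0\log t+\sum_e\Big(M^0_e\log\frac{M^0_e}L-M^0_e\Big)+C\sqrt\rho K.$$

On $T^*$, use the same $t$ and the core odds $t_e=M^*_e/L\le1$. Keep only the indicated history for each site. This gives
$$\Phi_{T^*}\ge-L\log(2+2t)+S^*\log t+\sum_e\Big(M^*_e\log\frac{M^*_e}L-M^*_e\Big).$$
We have $\sum_e M^*_e=\sum_e M^0_e$ and $S^0-S^*=N_{abc}-N_{cd}$. Subtracting the two bounds yields
$$\Delta\ge(N_{abc}-N_{cd})\log(1/t)+\Xi(N)-C\sqrt\rho K.$$
Since $\log(1/t)=\log\frac{1-p}p+O(\rho)$, part (a) follows. ∎

*Proof of Lemma 3.* We compute the function $\Psi$ of (7). Describe a ranked history by the first two clades it forms, and abbreviate $i\tau_4+j\tau_3+k\tau_2$ to $ijk$. The table lists the entries of $M^*(\ell)$ and $M^0(\ell)$ that remain after common entries are cancelled. For the other seven histories, everything cancels.

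| histories | $M^*(\ell)$ | $M^0(\ell)$ |
|---|---|---|
| $(ab,abc)$ | 111, 001 | 112, 000 |
| $(ab,cd)$, $(cd,ab)$ | 012, 000 | 011, 001 |
| $(ac,abc)$, $(bc,abc)$ | 100, 100, 120, 111, 011 | 110, 110, 110, 112, 000 |
| $(ac,acd)$, $(bc,bcd)$ | 100, 100, 122, 010 | 110, 110, 112, 000 |
| $(ac,bd)$, $(bc,ad)$ | 100, 100, 122, 011 | 111, 111, 111, 000 |
| $(bd,ac)$, $(ad,bc)$ | 110, 110, 112, 001 | 111, 111, 111, 000 |

The Laplace transform of $ijk$ is $[ijk]=\frac6{6+i\omega}\cdot\frac3{3+j\omega}\cdot\frac1{1+k\omega}$. Summing over histories,
$$\begin{aligned}
18\Psi(\omega)&=-7+[001]+2[010]+12[100]+2[011]+2[012]\\
&\qquad-6[110]+2[120]-9[111]-3[112]+4[122]\\
&=-7+\frac{846/55}{1+\omega/6}-\frac{6/5}{1+\omega/3}-\frac{61/5}{1+\omega}+\frac{276/55}{1+2\omega}\\
&=\frac{\omega^2(147+11\omega-14\omega^2)}{(1+\omega)(1+2\omega)(3+\omega)(6+\omega)}.
\end{aligned}$$
On $(0,\infty)$, the function $\Psi$ changes sign exactly once, from positive to negative, at a point $\omega_0>3$. Thus (8) covers $s\le\omega_0$.

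For larger $s$ we use two further facts. The last expression shows that $18\Psi\ge-7$. The partial fractions give
$$\int_0^\infty\frac{18\Psi(\omega)}{\omega^2}\,d\omega=\frac{411\log2-119\log3}{55}>2.8 .$$

Change variables from $z$ to $\zeta\in(0,1)$ in (7), and write $dz/z^2=d\zeta/\zeta^2+\nu(d\zeta)$. The measure $\nu$ is nonnegative because $2\sinh(z/2)\ge z$. Its total mass is
$$\lim_{z\to0}\Big(\frac1z-\frac1{1-e^{-z}}+1\Big)=\frac12.$$
Since $\Psi<0$ beyond $\omega_0$, for $s\ge\omega_0$ we conclude that
$$18h(s)=s\int_0^s\frac{18\Psi(\omega)}{\omega^2}\,d\omega+\int18\Psi(s\zeta)\,\nu(d\zeta)\ge2.8s-3.5\ge s.\qquad∎$$

### The uniform likelihood gap

*Proof of Claim 1.* The argument is the same in both settings. Let $\rho$ be small, and take $\eta,\psi,B$ from Lemma 2. Below, "$\delta$ small" refers to a threshold that depends on $\rho$ but not on $L$. By (2), for $\delta$ small, a site is variable with conditional probability at most $C\delta Y^2$.

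*Step 1: atypical alignments.* We show that there is $L_0=L_0(\rho)$ such that, for $\delta$ small and all $L\ge L_0$,
$$\mathbf E\big[\,|\Delta|+|B|\,;\ X\text{ is not }\eta\text{-typical}\,\big]\le2s\rho.\tag{13}$$
Homogeneity of $\Xi$ gives $|B|\le C_\rho K$. Lemma 4(a) gives $|\Delta|\le CL$. Replacing the variable sites by constant ones and applying Lemma 4(a,b) also gives $|\Delta|\le CK\log(eL)$.

The event $Y>\delta^{-1/2}$ has probability at most $\delta^2\mathbf E[Y^4]$. It contributes at most $C_\rho s\delta\le s\rho$ to (13).

Off this event, the conditional site law is within $\eta/4$ of $\mu_\rho$ for $\delta$ small. Let $L\ge2/\eta$, and condition on $G$ and on any one site. Hoeffding's inequality [4], applied to the frequency of each pattern among the other sites, bounds the probability of atypicality by $Ce^{-c_0\eta^2L}$. Writing $K$ as a sum over sites, the remaining contribution to (13) is therefore at most
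$$C_\rho\,s\log(eL)\,e^{-c_0\eta^2L}.$$
This is at most $s\rho$ for all $L\ge L_0$, if $L_0$ is large enough.

*Step 2: the mean of $\Xi$.* We show that, for $\delta$ small and all $L$,
$$|\mathbf E[\Xi(N)]-h(s)|\le Cs\rho\log\big(e+\min(s,1/\rho)\big).\tag{14}$$
By (2), given $G$, a site is counted by $N_A$ with probability $\delta\ell'_A$, where $\ell'_A=\ell_A+O(\rho Y^2)$. For each form $M$ in either list, $M(N)$ is then binomial with parameters $L$ and $\alpha=\delta M(\ell')$. We have
$$0\le e^{-L\alpha\zeta}-(1-\alpha\zeta)^L\le L\alpha^2\zeta^2/2 .$$
So (6) gives
$$\mathbf E[\varphi(M(N))\mid G]=H(sM(\ell'))+O(s\delta Y^4).$$

It remains to replace $\ell'$ by $\ell$. For $J\sim\mathrm{Poisson}(u)$, we have $H'(u)=\mathbf E[\varphi(J+1)-\varphi(J)]$ and $H(u)=u\,\mathbf E\log(1+J)$. Jensen's inequality then gives
$$0\le H'(u)\le1+\log(1+u),\qquad0\le H(u)-\varphi(u)\le1.$$

If $s\le1/\rho$, the first bound shows that the replacement costs $O(s\rho Y^4\log(e+s))$.

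If $s>1/\rho$, the second bound lets us replace $H$ by $\varphi$ at a cost of $O(1)=O(s\rho)$. By homogeneity, the remaining difference is $s\,|\Xi(\ell')-\Xi(\ell)|$. Integrating $|\varphi'(u)|=|1+\log u|$ shows that this is $O(s\rho Y^4\log(1/\rho))$. Taking expectations proves (14).

*Step 3: conclusion.* We have
$$\mathbf E[K\mathbf 1\{K\ge2\}]\le\min\big(\mathbf E[K],\ \mathbf E[K(K-1)]\big)\le C\min(s,s^2).$$
Combine this with Lemmas 2 and 3 and with (13) and (14). For $\delta$ small and all $L\ge L_0$,
$$\mathbf E[\Delta]\ge c_0s\rho\log(1/\rho)+(c_0-C\sqrt\rho)\min(s,s^2)-Cs\rho\log\big(e+\min(s,1/\rho)\big).$$

The constants here do not depend on $\rho$. Fix $\rho$ so small that
$$C\sqrt\rho\le c_0/2,\qquad c_0\log(1/\rho)\ge2C+1,\qquad C\rho\log(e+1/\rho)\le c_0/2.$$
For $s\le1$, the first term exceeds the last by at least $s\rho$. For $s\ge1$, the second term is at least as large as the last. In either case,
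$$\mathbf E[\Delta]\ge s\rho=\delta\rho L\qquad\text{for all }L\ge L_0.$$

The threshold $L_0$ does not depend on $\delta$. By Lemma 1, we may therefore fix $\delta$ small enough that $\mathbf E[\Delta]>0$ also holds for the finitely many $L<L_0$. ∎

### Extension to binary species trees

*Proof of Theorems 1 and 2.* Fix $\rho$ and $\delta$ from Claim 1. The four-taxon setting is symmetric in $a$ and $c$, so the claim also holds there with $ad|bc$ in place of $T^0$.

We first note that $\mathbf E[\Phi_T(X)]/L$ is continuous in the parameters $\Gamma_e\ge0$ and $\theta_e>0$, uniformly in $L$. To see this, realize the process in branch $e$ by a unit-rate coalescent run for time $2\Gamma_e/\theta_e$. Almost surely no merger falls exactly at the end of a branch. So the gene trees converge when the parameters do, and Lemma 4(c) applies.

In the four-taxon setting, insert a branch of length $\varepsilon$ ancestral to $a$ and $b$. In the five-taxon setting, give length $\varepsilon$ to the four core pendant branches and to new branches ancestral to $ab$ and to $cd$. Shorten the branch above these by $2\varepsilon$, which preserves the clock. All branches keep $\theta_e=2\delta$.

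For small $\varepsilon$, we obtain binary species trees with the stated topologies. On them, each comparison above satisfies $\mathbf E[\Delta]\ge\gamma_0L$ for some $\gamma_0>0$ and all $L$.

The differences $\Delta_j$ at the $m$ loci are independent, and $|\Delta_j|\le CL_j$. Hoeffding's inequality gives
$$\mathbf P\Big[\sum_j\Delta_j\le0\Big]\le\exp\Big(-\frac{\gamma_0^2(\sum_jL_j)^2}{2C^2\sum_jL_j^2}\Big)=e^{-\gamma m_{\rm eff}},\qquad\gamma=\frac{\gamma_0^2}{2C^2}.\tag{15}$$
This proves Theorem 2. A union bound over the two competitors of $ac|bd$ proves Theorem 1. ∎

*Proof of Corollary 1.* An internal edge of the given topology determines four rooted subtrees. Substitute them for the leaves $a,b,c,d$ of the species tree of Theorem 1, and likewise in $T^0$ and $T^*$. Give the branches inside these subtrees lengths $O(\varepsilon)$, and set $\theta_e=\varepsilon$ on the four former pendant branches.

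As $\varepsilon\to0$, the lineages of each subtree merge within a distance that tends to zero in probability. The limiting alignment is the four-taxon alignment with repeated rows. By Lemma 4(a), the two enlarged topologies then have the same scores as $T^0$ and $T^*$.

By Lemma 4(c), the uniform gap persists for small $\varepsilon$, and then on a neighborhood of the resulting parameters. The bound (15) gives (1).

For $n\ge5$, two adjacent internal edges determine five rooted subtrees. Substitute these into the tree of Theorem 2. Choose each subtree to satisfy the clock, and shorten the branch above it by its height. The same argument applies. ∎

*Proof of Theorem 3.* Label the species tree as $(((a,b),c),d)$ or $((a,b),(c,d))$. Let $T^0=ab|cd$, and let $T$ be either other topology. Let $\mathcal E$ be the event that no coalescence occurs in a branch ancestral to exactly two species.

By the clock, the law of the gene tree given $\mathcal E$, including its edge lengths, is invariant under permutations of $a,b,c$. These permutations act transitively on the three topologies. Hence $\mathbf E[\Phi_{T^0}-\Phi_T;\mathcal E]=0$ for every $L$.

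The complement of $\mathcal E$ has positive probability. On it, the gene tree almost surely has topology $T^0$ and positive edge lengths. Its site law $\mu_G$ cannot be produced on $T$. Indeed, under any $Q'\in\mathcal Q$, the transition matrix between two leaves at distance $\lambda$ has determinant $e^{\lambda\operatorname{tr}Q'}$. So $\mu_G$ determines all leaf distances up to a common positive factor, and hence it determines the topology.

The site laws on $T$ form a compact set. By the law of large numbers and Gibbs' inequality,
$$\liminf_{L\to\infty}\ (\Phi_{T^0}-\Phi_T)/L>0\qquad\text{almost surely off }\mathcal E.$$
This ratio is bounded, so Fatou's lemma gives $\gamma_0>0$ and $L_0$ such that $\mathbf E[\Phi_{T^0}-\Phi_T]\ge\gamma_0L$ for all $L\ge L_0$. Applying (15) to these differences, for both choices of $T$, completes the proof. ∎
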